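\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PSD}{\mathcal{S}_{+}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rkpsd}{\operatorname{rank}_{\mathrm{psd}}}
\newcommand{\cps}{\operatorname{size}_{\mathrm{cp}}}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
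\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Completely positive lifts of stable set polytopes]
{Some Stable Set Polytopes Need Completely Positive Lifts of Nearly Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a result of Burer, the stable set polytope of any graph on $n$ vertices is a
linear image of an affine slice of the cone of completely positive matrices of
size $n+1$. A dimension count excludes only sizes below about $\sqrt{2n}$. We show
that for certain graphs of bounded degree, every completely positive or
copositive lift has size $\Omega(n/\log\log n)$. Thus, in the worst case over all
graphs, Burer's lift is optimal up to a factor $O(\log\log n)$. Our main tool is
an approximation theorem: a convex body with such a lift of size $k\geq 2$ can be
approximated to any fixed relative accuracy by a set with a semidefinite lift of
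size $(2\log k)^{O(k)}$, whatever the slice and the linear map. The lower bound
follows by combining it with a recent semidefinite lower bound of Pelleriti and
Pokutta.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Hard combinatorial polytopes can have very short conic descriptions. Consider the
stable set polytope $\STAB(G)\subset\RR^n$ of a graph $G$ with vertices
$1,\ldots,n$ and edge set $E$, and the symmetric matrices $X$, indexed by
$0,1,\ldots,n$, that satisfy
\begin{equation}\label{eq:burer}
X_{00}=1,\qquad X_{ii}=X_{0i}\ \ (1\leq i\leq n),\qquad X_{ij}=0\ \ (ij\in E).
\end{equation}
If $X$ is required to be positive semidefinite, the vectors
$(X_{11},\ldots,X_{nn})$ form Lov\'asz's theta body, which equals $\STAB(G)$ for
perfect graphs. If $X$ is required to be {\em completely positive}, that is, a sum
of matrices $\xi\xi^T$ with $\xi\geq0$, they form $\STAB(G)$ for every graph
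\cite{Burer}, \cite[Theorem~5.4]{GPT}.

Following Gouveia, Parrilo and Thomas \cite{GPT}, we say that a convex set has a
{\em $K$-lift} if it equals $\pi(K\cap L)$ for an affine space $L$ and a linear map
$\pi$. We write $\PSD^k$, $\CC_k^*$ and $\CC_k$ for the cones of positive
semidefinite (psd), completely positive and copositive $k\times k$ matrices, and
call $k$ the {\em size} of a lift to one of them. It is shown in
\cite[Theorem~5.2]{GPT} that $\STAB(G)$ never has a $\PSD^n$-lift, so the size of
Lov\'asz's construction cannot be reduced. No such statement is made there about
Burer's $\CC_{n+1}^*$-lift, and indeed some graphs, among them all bipartite graphs
of bounded degree, have completely positive lifts of size $O(\sqrt n)$. This leads
to two questions.

\begin{enumerate}
\item {\em Can Burer's lift be replaced by a much smaller one for all graphs?}
\item {\em How much can a completely positive lift of size $k$ save over
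semidefinite lifts, if the latter are allowed a small error?}
\end{enumerate}

Our main result answers Question (1) up to a doubly logarithmic factor. There are
graphs of bounded degree on $n$ vertices for which every $\CC_k^*$-lift and every
$\CC_k$-lift of $\STAB(G)$ has
\[
k=\Omega\left(\frac{n}{\log\log n}\right).
\]
We assume nothing about the lift. It need not be proper or symmetric, and its
coefficients are arbitrary real numbers. To our knowledge, no lower bound of
larger order than $\sqrt n$ was known for completely positive lifts of any explicit
family of $0/1$-polytopes in $\RR^n$. We do not know whether the factor
$\log\log n$ can be removed.

We reach this result through Question (2). Approximating the cone $\CC_k^*$ in a
fixed norm does not answer that question, since the slice may run arbitrarily
close to the boundary of the cone and $\pi$ may magnify errors without bound. For
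orthants and psd cones, problems of this kind are solved by rescaling with an
automorphism of the cone \cite{Rothvoss,BDP}. The completely positive cone has too
few automorphisms for this, and Section~\ref{sec:boxes} provides a substitute.
Theorem~\ref{thm:boxes} says that all matrices lying between $B$ and $RB$ in the
order defined by $\CC_k^*$ can be decomposed using multiples of vectors from fewer
than $2^k$ boxes, in each of which every coordinate varies by a factor of at most
$k^3R$. The boxes depend on $B$, but these two bounds do not.

In Section~\ref{sec:approx} we use this to turn cone factorizations into psd
factorizations. Theorem~\ref{thm:approx} shows that if a convex body $C$ has a
$\CC_k^*$-lift or a $\CC_k$-lift and $0<\eps\leq1$, then some convex set between $C$
and $C+\eps(C-C)$ has a semidefinite lift of size at most
\[
2+\bigl(26\log(21k/\eps)\bigr)^{3k/2}.
\]
Some error is unavoidable, because $\CC_k$ and $\CC_k^*$ have no exact semidefinite
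lifts for $k\geq5$ \cite{BKT}.

Section~\ref{sec:applications} contains the lower bounds. There we use as a black
box a theorem from a recent preprint of Pelleriti and Pokutta \cite{PP}, which
gives graphs whose stable set polytopes have no semidefinite approximations of
subexponential size. For these graphs, the bound $\Omega(n/\log\log n)$ also holds
for approximations within a constant factor fixed in advance, and for the largest
block in a product of polynomially many completely positive and copositive cones
(Corollary~\ref{cor:main}). We deduce the same bound for exact lifts of certain
knapsack polytopes with $n$ items.

Much of the work on completely positive lifts concerns upper bounds. De Klerk and
Pasechnik \cite{dKP} wrote the stability number as a copositive program, Burer
\cite{Burer} treated mixed binary quadratic programs, and Fiorini, Massar, Patra
and Tiwary \cite{FMPT} found lifts of polynomial size for all $0/1$-polytopes whose
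vertices are recognized by circuits of polynomial size. Obstructions to lifts that
use chains of faces \cite{Saunderson} or the number of vertices or facets
\cite{GPT,FSED} seem ill suited to Question (1), since simplices, cubes and
cross-polytopes in $\RR^n$ all have completely positive lifts of size $O(\sqrt n)$.
For polyhedral lifts of stable set polytopes, the method of Yannakakis
\cite{Yannakakis} led to the worst-case bounds $2^{\Omega(\sqrt n)}$ \cite{FMPTW}
and $2^{\Omega(n/\log n)}$ \cite{GJW}. The bound $2^{\Omega(n)}$ of \cite{PP},
which builds on work of Kothari and Lin \cite{KL}, holds for both polyhedral and
semidefinite lifts.

\section{Completely positive matrices and boxes}
\label{sec:boxes}

We identify a symmetric matrix $u$ with the quadratic form $u(\xi)=\xi^Tu\xi$ and
use the inner product $\ip{u}{X}=\tr(uX)$. The copositive cone $\CC_k$ consists of
the forms that are nonnegative on $\RR^k_+$. The cones $\CC_k$ and $\CC_k^*$ are
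closed, pointed, full-dimensional and dual to each other. We write
$A\sqsubseteq B$ if $B-A\in\CC_k^*$. Inequalities between vectors are read
coordinatewise, $\one$ is the all-ones vector, $D_c=\diag(c)$, and logarithms are
natural.

\begin{definition}
For a nonzero $c\in\RR_+^k$ and $\Lambda\geq1$, the {\em box} with corner $c$ and
{\em ratio} $\Lambda$ is the set $\{\xi: c\leq\xi\leq\Lambda c\}$. Its {\em moment
cone} is the convex cone
\[
\MM(c,\Lambda)=\cone\{\xi\xi^T: c\leq\xi\leq\Lambda c\}\subseteq\CC_k^*.
\]
\end{definition}

The corner may have zero coordinates, and in all cases
$\MM(c,\Lambda)=D_c\,\MM(\one,\Lambda)\,D_c$. The cone $\MM(c,\Lambda)$ is closed,
since it is generated by a compact set on which the trace is positive. A finite
sum of such cones is also closed, because they all lie in the pointed cone
$\PSD^k$.

We will use the following classical property of centroids twice, once in $\CC_k$
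and once in $\CC_k^*$.

\begin{lemma}\label{lem:centroid}
Let $U$ be a nonempty compact convex subset of a closed convex cone $K$, with
$\dim U\leq d$ and centroid $p$. Then $(d+1)p-u\in K$ for all $u\in U$.
\end{lemma}

\begin{proof}
By a theorem of Minkowski, $-(U-p)\subseteq d\,(U-p)$; see
\cite[Section~2.3]{Schneider}. Hence $(d+1)p-u\in d\,U\subseteq K$.
\end{proof}

The corners of our boxes will be zeros of quadratic forms whose size is known on
the boundary of a face of the orthant. For $J\subseteq\{1,\ldots,k\}$ let $\RR^J$ be
the space of vectors supported in $J$, let $\RR_+^J=\RR^J\cap\RR^k_+$, and let
$\partial\RR_+^J$ be the set of vectors in $\RR_+^J$ whose support is a proper
subset of $J$.

\begin{definition}\label{def:pinned}
Fix $\Lambda\geq1$ and a quadratic form $p$ that is positive on
$\RR_+^k\setminus\{0\}$. A nonzero vector $\xi\in\RR_+^k$ with support $J$ is
{\em pinned} if there is a quadratic form $q$, positive semidefinite on $\RR^J$,
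such that
\[
q(\xi)=0\qquad\text{and}\qquad p\leq q\leq\Lambda p\ \text{ on }\partial\RR_+^J.
\]
\end{definition}

\begin{lemma}\label{lem:pinned}
If $\xi$ and $c$ are pinned and have the same support, then a positive multiple of
$\xi$ lies in the box with corner $c$ and ratio $\Lambda$.
\end{lemma}

\begin{proof}
Let $J$ be the common support, and let $s$ and $t$ be the smallest and largest of
the numbers $\xi_i/c_i$ with $i\in J$. It suffices to show that $t\leq\Lambda s$, so
assume $s<t$. Then
\[
a=\xi-sc\qquad\text{and}\qquad b=tc-\xi
\]
are nonzero vectors in $\partial\RR_+^J$. Let $q$ and $q'$ be the forms of
Definition~\ref{def:pinned} for $\xi$ and $c$ respectively. A zero of a psd form on
$\RR^J$ lies in its kernel, so
\[
q(a)=s^2q(c),\qquad q(b)=t^2q(c),\qquad q'(a)=q'(\xi)=q'(b).
\]
The last identity gives $p(b)\leq q'(b)=q'(a)\leq\Lambda p(a)$. Since
$q(a)\geq p(a)>0$, we conclude that
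\[
\frac{t^2}{s^2}=\frac{q(b)}{q(a)}\leq\frac{\Lambda p(b)}{p(a)}\leq\Lambda^2.
\qedhere
\]
\end{proof}

The form $p$ has dropped out of the conclusion of Lemma~\ref{lem:pinned}. This is
the reason why the bounds in the next theorem are uniform in $B$.

\begin{theorem}\label{thm:boxes}
Let $B\in\CC_k^*$ and $R\geq1$, and set $\Lambda=k^3R$. There are nonzero vectors
$c_J\in\RR_+^k$, indexed by the nonempty sets $J\subseteq\{1,\ldots,k\}$, such that
\[
\{X: B\sqsubseteq X\sqsubseteq RB\}\ \subseteq\ \sum_J\MM(c_J,\Lambda).
\]
\end{theorem}

\begin{proof}
Assume first that $B$ is in the interior of $\CC_k^*$. Then
$U=\{u\in\CC_k:\ip{u}{B}=1\}$ is a compact base of $\CC_k$, of dimension at most
$k^2-1$. Let $p$ be its centroid, so that $\ip{p}{B}=1$. By
Lemma~\ref{lem:centroid},
\begin{equation}\label{eq:dominate}
u\leq k^2\ip{u}{B}\,p\quad\text{on }\RR_+^k,\qquad\text{for all }u\in\CC_k.
\end{equation}
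Taking $u$ to be the identity shows that $p$ is positive on
$\RR_+^k\setminus\{0\}$, so we may speak of pinned vectors for this $p$ and
$\Lambda$. Let $c_J$ be a pinned vector with support $J$ if there is one, and any
nonnegative vector with support $J$ otherwise. By Lemma~\ref{lem:pinned}, the
closed convex cone $\MM=\sum_J\MM(c_J,\Lambda)$ contains $\xi\xi^T$ for every
pinned $\xi$.

Suppose that $B\sqsubseteq X\sqsubseteq RB$ and $X\notin\MM$. By separation, there
is a form $w$ with $\ip{w}{X}<0$ that is nonnegative at all pinned vectors. Since
$X\in\CC_k^*$, the form $w$ is not copositive, and we scale it so that the minimum
of $w/p$ on $\RR_+^k\setminus\{0\}$ is $-1$. Then $u=w+p$ is copositive and vanishes
at some nonzero point of $\RR_+^k$. Moreover,
\[
\ip{u}{B}\leq\ip{u}{X}<\ip{p}{X}\leq R\ip{p}{B}=R,
\]
so \eqref{eq:dominate} gives $u\leq k^2Rp$ on $\RR_+^k$.

We now find a pinned vector at which $w$ is negative. The function
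\[
\zeta\longmapsto\frac{u(\zeta)}{p(\zeta)}+\frac{|\supp\zeta|}{k}
\]
on $\RR_+^k\setminus\{0\}$ is lower semicontinuous and invariant under positive
scaling, so it attains its minimum at some $\xi$. Put $J=\supp\xi$ and
$\theta=u(\xi)/p(\xi)\geq0$. Comparing $\xi$ with a zero of $u$ gives
$\theta+|J|/k\leq1$. Thus $\theta<1$, and
\[
w(\xi)=(\theta-1)p(\xi)<0.
\]
Consider $q=k(u-\theta p)$, which vanishes at $\xi$. The minimality of $\xi$ and
the bound on $u$ yield
\[
\bigl(|J|-|\supp\zeta|\bigr)\,p(\zeta)\ \leq\ q(\zeta)\ \leq\ k\,u(\zeta)\ \leq\
\Lambda p(\zeta)\qquad\text{for all }\zeta\in\RR_+^J.
\]
In particular, $q\geq0$ on $\RR_+^J$ and $p\leq q\leq\Lambda p$ on
$\partial\RR_+^J$. As in Diananda \cite{Diananda}, a zero with full support forces
$q$ to be psd on $\RR^J$: for all small $h\in\RR^J$ we have $\xi\pm h\in\RR_+^J$,
and so $2q(h)=q(\xi+h)+q(\xi-h)\geq0$. Hence $\xi$ is pinned, which contradicts
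$w(\xi)<0$.

Now let $B\in\CC_k^*$ be arbitrary. Fix $B_0$ in the interior of $\CC_k^*$ and apply
the first part to $B+B_0/m$ for $m=1,2,\ldots$. Scale the resulting corners
$c_J^m$ to have length one, and pass to a subsequence along which each $c_J^m$
converges to a unit vector $c_J$. If $B\sqsubseteq X\sqsubseteq RB$, then
$X+B_0/m$ lies between $B+B_0/m$ and $R(B+B_0/m)$, so
\[
X+B_0/m=\sum_J D_{c_J^m}Y_J^mD_{c_J^m}
\qquad\text{with }Y_J^m\in\MM(\one,\Lambda).
\]
The traces of the summands are nonnegative and bounded. The trace of the summand
indexed by $J$ is at least the smallest diagonal entry of $Y_J^m$, and any two
entries of $Y_J^m$ are within a factor $\Lambda^2$ of each other. So the matrices
$Y_J^m$ are bounded, and a further subsequence gives
$X\in\sum_J\MM(c_J,\Lambda)$.
\end{proof}

\begin{example}
The boxes must depend on $B$. For $t>0$ and $\xi=(1,t)^T$, the matrix $B=\xi\xi^T$
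spans an extreme ray of $\CC_2^*$, so one of the boxes has to contain a multiple of
$\xi$. No finite list of boxes does this for all $t$. Corners with zero coordinates
are needed as well, since a completely positive decomposition of the identity
matrix can use only multiples of the standard basis vectors.
\end{example}

Next we show that the moment cone of a box of ratio close to one can be enlarged,
inside $\CC_k^*$, to a cone with a small semidefinite lift. Set
\[
\tau=\sqrt{2\log(4k)}\qquad\text{and}\qquad\delta=\frac1{1+\tau}.
\]
For a symmetric matrix $Z$ indexed by $0,1,\ldots,k$, define the symmetric matrices
\[
\Phi(Z)=\bigl(Z_{00}+Z_{0i}+Z_{0j}+Z_{ij}\bigr)_{i,j=1}^k,\qquad
\Psi(Z)=Z\oplus\diag\bigl(\delta^2Z_{00}-Z_{ii}\bigr)_{i=1}^k
\]
of sizes $k$ and $2k+1$, and let $\YY=\{\Phi(Z):\Psi(Z)\succeq0\}$. In other words,
$\YY$ is the convex cone of Gram matrices of $v_0+v_1,\ldots,v_0+v_k$, where
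$v_0,\ldots,v_k\in\RR^{k+1}$ and $\|v_i\|\leq\delta\|v_0\|$ for $i\geq1$. The proof
of the following lemma is the random sign argument of Nemirovski, Roos and Terlaky
\cite{NRT}.

\begin{lemma}\label{lem:smallbox}
We have $\MM(\one,1+\delta)\subseteq\YY\subseteq\CC_k^*$.
\end{lemma}

\begin{proof}
If $\one\leq\xi\leq(1+\delta)\one$, take a unit vector $v_0$ and $v_i=(\xi_i-1)v_0$.
This shows that $\xi\xi^T\in\YY$ and proves the first inclusion.

For the second, let $Y\in\YY$ be nonzero and scale it so that $\|v_0\|=1$. Write
$v_i=m_iv_0+h_i$ with $h_i\in v_0^\perp\cong\RR^k$. Then $|m_i|\leq\delta$,
$\|h_i\|\leq\delta$ and $Y_{ij}=(1+m_i)(1+m_j)+\ip{h_i}{h_j}$. Consider the compact
set
\[
\Gamma=\{g\in\RR^k:\ \|g\|^2=k,\ \ |\ip{g}{h_i}|\leq\tau\delta\ \text{ for all }i\}.
\]
Let $W$ be a symmetric matrix with orthonormal eigenbasis $e_1,\ldots,e_k$, and let
$g=\sum_l\pm e_l$ with independent uniform signs. Then $g^TWg=\tr W$ for all choices
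of signs. By Hoeffding's inequality, each event $|\ip{g}{h_i}|>\tau\delta$ has
probability at most $2e^{-\tau^2/2}=1/(2k)$. Hence some $g\in\Gamma$ satisfies
$\ip{W}{gg^T}=\ip{W}{I}$.

Since $W$ was arbitrary, $I$ cannot be strictly separated from the compact convex
set $\conv\{gg^T:g\in\Gamma\}$, and so it belongs to this set. As
$\Gamma=-\Gamma$, there is a random vector $g$ with finitely many values, all in
$\Gamma$, such that $\mathbb E\,g=0$ and $\mathbb E\,gg^T=I$. Put
$\xi_i=1+m_i+\ip{g}{h_i}$. Then $\xi_i\geq1-\delta-\tau\delta=0$ and
$\mathbb E\,\xi\xi^T=Y$.
\end{proof}

\section{Semidefinite approximations of cone lifts}
\label{sec:approx}

We now apply the results of the previous section, first to factorizations of
matrices and then to lifts of convex bodies. Products of cones cause no extra
difficulty, so we include them from the start.

\begin{definition}
Let $k,r\geq1$ and $s\geq0$. A cone has {\em type} $(k,r,s)$ if it is of the form
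$K_1\times\cdots\times K_r\times\PSD^s$, where each $K_b$ is a completely positive or
a copositive cone of size at most $k$. For $s=0$ the last factor is absent.
\end{definition}

\subsection{Factorizations}

As in \cite{GPT}, a {\em $K$-factorization} of a matrix $M$ consists of elements
$A_i\in K$ and $B_j\in K^*$ with $M_{ij}=\ip{A_i}{B_j}$, and $\rkpsd(M)$ is the least
$m$ for which $M$ has a $\PSD^m$-factorization. The psd rank does not change under
transposition, and block diagonal factors show that it is subadditive.

\begin{proposition}\label{prop:interval}
Let $B\in\CC_k^*$ and $R\geq1$. Suppose that $M_{ij}=\ip{A_i}{u_j}$, where
$B\sqsubseteq A_i\sqsubseteq RB$ for all $i$ and $u_j\in\CC_k$ for all $j$. Then
\[
\rkpsd(M)\leq(6N)^k,\qquad\text{where }
N=1+\bigl\lfloor(2+\tau)\log(k^3R)\bigr\rfloor.
\]
\end{proposition}

\begin{proof}
Since $\log(1+\delta)\geq\delta/(1+\delta)=1/(2+\tau)$, we have
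$(1+\delta)^N\geq k^3R$. So a box of ratio $k^3R$ is covered by $N^k$ boxes of ratio
$1+\delta$. By Theorem~\ref{thm:boxes} and Lemma~\ref{lem:smallbox}, there is a list
of at most $(2N)^k$ nonnegative diagonal matrices $D_l$, the same for all $i$, such
that
\[
A_i=\sum_lD_l\,\Phi(Z_{il})\,D_l\qquad\text{with }\Psi(Z_{il})\succeq0.
\]
Lemma~\ref{lem:smallbox} also gives $D_l\YY D_l\subseteq\CC_k^*$. Therefore the linear
function $Z\mapsto\ip{D_l\Phi(Z)D_l}{u_j}$ is nonnegative whenever $\Psi(Z)\succeq0$.
Some $\Psi(Z)$ is positive definite, so by semidefinite duality this function equals
$\ip{\Psi(Z)}{W_{jl}}$ for some $W_{jl}\in\PSD^{2k+1}$. Thus
$M_{ij}=\sum_l\ip{\Psi(Z_{il})}{W_{jl}}$, and
$\rkpsd(M)\leq(2k+1)(2N)^k\leq(6N)^k$.
\end{proof}

The factors in an arbitrary factorization need not be comparable with one another.
They become comparable when we add to each a small multiple of a suitable average.

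\begin{theorem}\label{thm:matrix}
Suppose that $M$ has a $K$-factorization with $K$ of type $(k,r,s)$, and let
$0<\eta\leq1$. There are probability vectors $\mu$ on the rows and $\nu$ on the
columns of $M$ such that $M'=(I+\eta\one\mu^T)\,M\,(I+\eta\nu\one^T)$ satisfies
\[
\rkpsd(M')\leq s+r\bigl(26\log(3rk/\eta)\bigr)^{3k/2}.
\]
\end{theorem}

\begin{proof}
Write $M_{ij}=\ip{A_i}{B_j}$, and let a superscript $b$ denote the component in $K_b$
or $K_b^*$. For $b=1,\ldots,r$, choose probability vectors $\mu^b$ and $\nu^b$ such
that $\sum_i\mu_i^bA_i^b$ is the centroid of $\conv\{A_i^b\}_i$ and
$\sum_j\nu_j^bB_j^b$ is the centroid of $\conv\{B_j^b\}_j$. Let $\mu$ and $\nu$ be the
averages of these vectors over $b$, and put $\bar A=\sum_i\mu_iA_i$ and
$\bar B=\sum_j\nu_jB_j$. Then
\[
M'_{ij}=\ip{A_i+\eta\bar A}{B_j+\eta\bar B}
\]
is again a $K$-factorization. It expresses $M'$ as a sum of one matrix for each
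factor of $K$, and the matrix coming from $\PSD^s$ has psd rank at most $s$.

Suppose that $K_b$ is a completely positive cone. Its dimension is at most $k^2$, and
$\mu^b\leq r\mu$. So Lemma~\ref{lem:centroid} gives
$A_i^b\sqsubseteq(k^2+1)\,r\bar A^b\sqsubseteq2rk^2\bar A^b$, and hence
\[
\eta\bar A^b\ \sqsubseteq\ A_i^b+\eta\bar A^b\ \sqsubseteq\ R\,\eta\bar A^b
\qquad\text{with }R=3rk^2/\eta.
\]
The matrices $B_j^b+\eta\bar B^b$ are copositive, so Proposition~\ref{prop:interval}
applies to the summand coming from $K_b$. Its bound increases with the size of the
cone, so we may evaluate it at size $k$. With $\lambda=\log(3rk/\eta)>1$ we have
$2+\tau\leq4\sqrt\lambda$ and $\log(k^3R)\leq5\lambda$. Thus $N\leq21\lambda^{3/2}$,
and the summand has psd rank at most
\[
(126\lambda^{3/2})^k\leq(26\lambda)^{3k/2}.
\]
If $K_b$ is a copositive cone, the same argument applies with rows and columns
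exchanged. Subadditivity of the psd rank completes the proof.
\end{proof}

\subsection{Convex bodies}

By a {\em convex body} we mean a compact convex set with nonempty interior in
$\RR^n$, $n\geq1$. The factorization theorem \cite[Theorem~2.4]{GPT} produces a
$K$-factorization from a $K$-lift when the lift is proper, that is, when $L$ meets
the interior of $K$. We do not want to assume this. The next lemma removes the
assumption at the price of an arbitrarily small perturbation.

\begin{lemma}\label{lem:improper}
Let $K$ be a pointed closed convex cone and $C=\pi(K\cap L)$ a convex body. Take
finitely many points $v_i\in C$ and finitely many affine functions $\ell_j$ that are
nonnegative on $C$. For every $\eta>0$ there are $t_i\in[0,\eta]$ such that the matrix
$(\ell_j(v_i)+t_i)_{ij}$ has a $K$-factorization.
\end{lemma}

\begin{proof}
A convex body is not a cone, so $0\notin L$. Let $V$ be the linear span of $L$, and
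let $h$ be the linear function on $V$ with $L=\{X\in V:h(X)=1\}$. If
$\ell_j(x)=b_j-\ip{a_j}{x}$, define $\hat\ell_j(X)=b_jh(X)-\ip{a_j}{\pi X}$ on $V$.

We claim that $\hat\ell_j(X)\geq0$ for $X\in K\cap V$. This is clear if $h(X)>0$.
Suppose that $h(X)\leq0$. For every $X_0\in K\cap L$, the element $X-h(X)X_0$ lies in
$K\cap\ker h$, so it is a recession direction of $K\cap L$. Since $C$ is bounded,
$\pi X=h(X)\,\pi X_0$. Here $\pi X_0$ can be any point of $C$, which forces $h(X)=0$
and $\pi X=0$. The claim follows.

Choose $A_i\in K\cap L$ with $\pi A_i=v_i$, and choose $e$ in the interior of $K^*$ so
small that $t_i=\ip{A_i}{e}\leq\eta$ for all $i$. The function
$\hat\ell_j+\ip{\cdot}{e}$ is positive on $(K\cap V)\setminus\{0\}$, so it lies in the
interior of the dual cone of $K\cap V$ in $V^*$. That dual cone is the closure of the
convex set of restrictions to $V$ of elements of $K^*$, and a convex set contains the
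interior of its closure. Hence $\hat\ell_j+\ip{\cdot}{e}$ is the restriction of some
$B_j\in K^*$, and $\ip{A_i}{B_j}=\ell_j(v_i)+t_i$.
\end{proof}

We can now give our answer to Question (2). The last step of the proof is the usual
construction of a lift between two nested polyhedra from a factorization; see
\cite{BFPS,GPTapprox}.

\begin{theorem}\label{thm:approx}
Let $C\subset\RR^n$ be a convex body with a $K$-lift, where $K$ has type $(k,r,s)$, and
let $0<\eps\leq1$. There is a convex set $C'$ with
$C\subseteq C'\subseteq C+\eps(C-C)$ that has a $\PSD^m$-lift for some
\[
m\leq s+2+r\bigl(26\log(21rk/\eps)\bigr)^{3k/2}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/7$. We first replace $C$ by finite data. Fix an interior point $o$ of
$C$. The set $o+(C-o)/(1+\eta)$ is a compact subset of the interior of $C$, so there
are finitely many points $v_i\in C$ whose convex hull $P$ satisfies
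\[
C\subseteq o+(1+\eta)(P-o).
\]
Call an affine function $\ell$ {\em normalized} if $\ell(C)=[0,1]$. The minimum of such
a function on $C+5\eta(C-C)$ is $-5\eta$, and each boundary point of this body is a
minimizer of some normalized function. By compactness there are finitely many
normalized functions $\ell_j$ such that at every boundary point one of them is less
than $-4\eta$. The polyhedron
\[
Q=\{x:\ell_j(x)\geq-4\eta\ \text{ for all }j\}
\]
contains $C$ and misses that boundary, so $Q\subseteq C+5\eta(C-C)$.

By Lemma~\ref{lem:improper}, a matrix $M_{ij}=\ell_j(v_i)+t_i$ with $0\leq t_i\leq\eta$
has a $K$-factorization. Let $\mu$, $\nu$ and $M'$ be as in Theorem~\ref{thm:matrix},
and put $\bar v=\sum_i\mu_iv_i\in C$. Expanding the product that defines $M'$ gives
\[
M'_{ij}=\ell_j(v_i)+\eta\,\ell_j(\bar v)+f_i,\qquad
f_i=t_i+\eta\,\mu^Tt+\eta\,(M\nu)_i+\eta^2\mu^TM\nu.
\]
The entries of $M$ lie in $[0,1+\eta]$, so $f_i\leq2\eta+3\eta^2+\eta^3\leq3\eta$. Let
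$M'_{ij}=\ip{X_i}{W_j}$ be a psd factorization of size $m'=\rkpsd(M')$, and define
\[
C''=\bigl\{x:\ \exists\,X\in\PSD^{m'},\ \sigma\geq0\ \text{ with }\
\ell_j(x)+\eta\,\ell_j(\bar v)+3\eta=\ip{X}{W_j}+\sigma\ \text{ for all }j\bigr\}.
\]
The choice $X=X_i$, $\sigma=3\eta-f_i$ shows that $v_i\in C''$. The right-hand sides are
nonnegative and $\ell_j(\bar v)\leq1$, so $P\subseteq C''\subseteq Q$. Therefore
$C'=o+(1+\eta)(C''-o)$ satisfies
\[
C\ \subseteq\ C'\ \subseteq\ C+\eta(C-o)+5\eta(1+\eta)(C-C)\ \subseteq\ C+7\eta(C-C).
\]

Since $Q$ is bounded, the linear parts of the $\ell_j$ span the dual of $\RR^n$. So on
the affine space of pairs $(X,\sigma)$ for which the equations defining $C''$ have a
solution $x$, this solution is unique and depends affinely on $(X,\sigma)$. The point
$o+(1+\eta)(x-o)$ is then a linear function of the block diagonal matrix
$X\oplus\sigma\oplus1$. This gives a $\PSD^{m'+2}$-lift of $C'$, and
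Theorem~\ref{thm:matrix} bounds $m'$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Stable set polytopes}

For a convex body $C$, let $\cps(C)$ be the least $k$ such that $C$ has a
$\CC_k^*$-lift. Recall that $\STAB(G)$ is the convex hull of the incidence vectors
$\chi_S$ of the stable sets $S$ of $G$. We begin with the known upper bound and
include its short proof.

\begin{theorem}[{\cite{Burer}, \cite[Theorem~5.4]{GPT}}]\label{thm:burer}
Every graph $G$ on $n$ vertices satisfies $\cps(\STAB(G))\leq n+1$.
\end{theorem}

\begin{proof}
For a stable set $S$, the outer product of $(1,\chi_S)$ with itself satisfies
\eqref{eq:burer}. Conversely, let $X$ satisfy \eqref{eq:burer} and be the sum of the
outer products of nonnegative vectors $(t_l,\xi_l)$. Then $\sum_lt_l^2=1$ and each
$S_l=\supp\xi_l$ is stable. With $x_i=X_{ii}=X_{0i}$, the Cauchy--Schwarz inequality
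gives $x_i^2\leq x_i\sum_{l:\,i\in S_l}t_l^2$. Thus $0\leq x\leq\sum_lt_l^2\chi_{S_l}$,
and $x\in\STAB(G)$ because subsets of stable sets are stable.
\end{proof}

In contrast with the semidefinite case, no lower bound close to $n$ can hold for all
graphs. The reason is that $\CC_k^*$ contains a large orthant as a slice, made of
diagonally dominant matrices as in \cite{Kaykobad}.

\begin{proposition}\label{prop:small}
A convex body with an $\RR_+^m$-lift has a $\CC_k^*$-lift whenever
$\binom k2\geq m$.
\end{proposition}

\begin{proof}
A symmetric matrix with $X_{ii}=\sum_{j\neq i}X_{ij}$ for all $i$ equals
$\sum_{i<j}X_{ij}(e_i+e_j)(e_i+e_j)^T$, where the $e_i$ are the standard basis vectors.
It is therefore completely positive exactly when its off-diagonal entries are
nonnegative. So an orthant of dimension $\binom k2$, and hence also $\RR^m_+$, is
linearly isomorphic to a slice of $\CC_k^*$.
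\end{proof}

\begin{example}\label{ex:small}
Comparing dimensions shows that $\cps(C)\geq\sqrt{2n}-1$ for every convex body
$C\subset\RR^n$. The stable set polytope of the complete graph is a simplex, and by
Proposition~\ref{prop:small} it attains this bound up to an additive constant. For a
bipartite graph, $\STAB(G)$ is cut out by $0\leq x_i\leq1$ and the edge inequalities, so
$\cps(\STAB(G))=O(\sqrt{n+|E|})$. The cube and the cross-polytope in $\RR^n$ have
polyhedral lifts of size $2n$, and hence completely positive lifts of size
$O(\sqrt n)$.
\end{example}

The graphs at the other extreme come from the following result. It is stated in
\cite{PP} for semidefinite formulations of the maximum-weight stable set problem. A
$\PSD^m$-lift of a set $Q$ as below is such a formulation of size $m$: choose a
preimage of each $\chi_S$, and use $\ip{f}{\pi(\cdot)}$ as the objective for the
weights $f$.

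\begin{theorem}[{Pelleriti and Pokutta \cite[Main Theorem~4]{PP}}]\label{thm:PP}
For every $\beta\geq1$ there are $c>0$ and $\Delta$ such that, for all sufficiently
large $n$, there is a graph $G$ with $n$ vertices and maximum degree at most $\Delta$
with the following property. If $Q\supseteq\STAB(G)$ has a $\PSD^m$-lift and
\[
\sup_{x\in Q}\ip{f}{x}\leq\beta\max_{x\in\STAB(G)}\ip{f}{x}
\qquad\text{for all }f\in\RR_+^n,
\]
then $m\geq e^{cn}$. The graphs can be constructed in deterministic polynomial time.
\end{theorem}

\begin{theorem}\label{thm:main}
For every $\alpha\geq1$ there are $c>0$ and $\Delta$ such that, for all sufficiently
large $n$, there is a graph $G_n$ with $n$ vertices and maximum degree at most
$\Delta$, constructible in polynomial time, with the following property. If a convex
body $C$ with
\[
\STAB(G_n)\subseteq C\subseteq\alpha\,\STAB(G_n)
\]
has a lift to a cone of type $(k,r,s)$, then
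\[
s+2+r\bigl(26\log(21rk)\bigr)^{3k/2}\ \geq\ e^{cn}.
\]
\end{theorem}

\begin{proof}
Take the graphs and constants of Theorem~\ref{thm:PP} for $\beta=2\alpha$, and apply
Theorem~\ref{thm:approx} to $C$ with $\eps=1$. The resulting set $C'$ contains
$\STAB(G_n)$. Each of its points has the form $x+y-z$ with $x,y,z\in C$, and $z\geq0$.
So for $f\in\RR_+^n$, the function $\ip{f}{\cdot}$ is bounded on $C'$ by $2\alpha$ times
its maximum on $\STAB(G_n)$. By Theorem~\ref{thm:PP}, the semidefinite lift of $C'$ has
size at least $e^{cn}$.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, there is a constant $c'>0$ depending only on
$\alpha$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $r\leq n^{\log n}$ and $s\leq e^{cn/2}$, then $k\geq c'n/\log\log n$. In
particular, this bound holds for every $\CC_k^*$-lift and every $\CC_k$-lift of
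$\STAB(G_n)$.
\item If $r\leq e^{cn/2}$ and $s\leq e^{cn/2}$, then $k\geq c'n/\log n$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that $k\leq n$. In both cases $r,s\leq e^{cn/2}$ for large $n$, so
Theorem~\ref{thm:main} gives
\[
\frac{3k}{2}\,\log\bigl(26\log(21rn)\bigr)\geq\frac{cn}{3}.
\]
The logarithm on the left is $O(\log\log n)$ in the first case and $O(\log n)$ in the
second.
\end{proof}

Together with Theorem~\ref{thm:burer} and Example~\ref{ex:small}, this gives our answer
to Question (1).

\begin{corollary}\label{cor:range}
There is a constant $c'>0$ such that, for large $n$ and with $G$ ranging over all graphs
on $n$ vertices,
\[
\min_G\,\cps(\STAB(G))=\sqrt{2n}+O(1),\qquad
\frac{c'n}{\log\log n}\leq\max_G\,\cps(\STAB(G))\leq n+1.
\]
\end{corollary}

\begin{remark}
The factor $\log\log n$ comes from the subdivision in Proposition~\ref{prop:interval}.
For a single cone and fixed accuracy, the boxes of Theorem~\ref{thm:boxes} have ratio
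polynomial in $k$, while Lemma~\ref{lem:smallbox} needs ratio $1+O(1/\sqrt{\log k})$.
Each of the $k$ coordinates is therefore cut into $O(\log^{3/2}k)$ pieces. Whether the
maximum in Corollary~\ref{cor:range} is $\Theta(n)$ remains open.
\end{remark}

\subsection{Knapsack polytopes}

Lifts to a cone $K$ pass to faces and linear images of polytopes
\cite[Proposition~2.8]{GPT}, so our bound transfers along any reduction of this kind
that increases the dimension by only a constant factor. We give one example. A
{\em knapsack polytope} with $n$ items is a set
$\conv\{x\in\{0,1\}^n:\ip{a}{x}\leq b\}$, where $a$ and $b$ are nonnegative and
integral. Burer's theorem \cite{Burer}, with slack variables for $x_i\leq1$ and for the
knapsack inequality, gives it a $\CC_{2n+2}^*$-lift.

\begin{corollary}
For all sufficiently large $n$ there is a knapsack polytope with $n$ items for which
every $\CC_k^*$-lift and every $\CC_k$-lift has $k=\Omega(n/\log\log n)$.
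\end{corollary}

\begin{proof}
We use the standard encoding of several equations as the digits of one. Take $\alpha=1$
in Theorem~\ref{thm:main}, and let $G=(V,E)$ be the graph it provides on
$\lfloor n/(1+\Delta)\rfloor$ vertices, so that $|V|+|E|\leq n$. List the edges as
$i_1j_1,i_2j_2,\ldots$ and consider the knapsack polytope defined by
\[
\sum_l4^l(x_{i_l}+x_{j_l}+y_l)\leq\sum_l4^l,\qquad
x\in\{0,1\}^V,\quad y\in\{0,1\}^E,
\]
padded to $n$ items with items of weight zero. Each sum in parentheses is at most $3$,
so equality holds exactly when all of these sums are $1$. The face on which equality
holds therefore projects onto $\STAB(G)$, and Corollary~\ref{cor:main} applies.
\end{proof}

\end{document}
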